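# Dimensionally Distributed Learning: Pointwise Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether cooperative additive regression settles on a prediction for an individual instance. For square-integrable outcomes, the iterative conditional expectation algorithm (ICEA), which is the population form of backfitting, is known to converge in mean square. For two agents whose features have a joint density, we show that it converges almost surely, as does a histogram version trained on samples with bounded outcomes. Neither the restriction to two agents nor the density can be dropped. With two agents and no density, or with three agents and a density, the predictions of ICEA can be unbounded at almost every instance, even for the noiseless rule $\operatorname{sign}(x_1x_2)$. On either class of distributions, every method that consistently estimates the best additive approximation, distributed or centralized, diverges in the same way for some distribution. Moreover, for any number of agents, the prediction after $k$ rounds of ICEA is almost surely $o(\ln\ln k)$, and a summability test on the excess error guarantees almost sure convergence. Both are sharp for two agents.

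## I. Introduction

In dimensionally distributed learning, each agent observes some of the features of every instance, and a fusion center combines the agents' estimates. Zheng, Kulkarni and Poor [1] proposed ICEA for this setting. The agents refit a common residual in turn, and the prediction for a new instance is the sum of their estimates. Those authors asked whether the estimated functions converge, to what limit, and how fast. They showed that a round is non-expansive for two agents, and contractive for polynomial rules of a nondegenerate Gaussian pair.

Two kinds of convergence should be distinguished. Convergence in mean square is well understood. ICEA is population backfitting [2], [3], so by Halperin's theorem [4] it converges in norm to the best additive approximation of the hidden rule. Convergence of the prediction at a given instance is a stronger requirement, and existing results give it in two situations.

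- If the sum of the agents' function spaces is closed, the mean square convergence is geometric [5], and hence almost sure. Sufficient conditions for closedness are given in [6], [7].
- Powers of a product of conditional expectations converge almost surely on $L^2$ [8]–[11]. ICEA multiplies the *complements* of conditional expectations, which do not preserve positivity. Still, these theorems apply to two agents when the limit has square-integrable components.

We know of no earlier answer in the general case. There is a parallel question for learning from samples. For ordinary regression, some estimators converge at almost every instance under every distribution [12], [13], and one may ask whether additive regression has such an estimator. The two questions turn out to have the same answer.

| Features | ICEA with ideal agents | Learning from samples, bounded outcomes |
|---|---|---|
| Two agents, joint density | Always converges almost surely | Additive histograms converge almost surely |
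| Two agents, arbitrary law | Can diverge almost surely | Every consistent method diverges for some law |
| Three or more agents, joint density | Can diverge almost surely | Every consistent method diverges for some law |

The proofs rest on a connection with orthogonal series [14]. We use three classical tools from that subject: the Rademacher–Menshov inequality, Menshov's construction from the Hilbert matrix, and the Kolmogorov–Seliverstov–Plessner method of Lebesgue functions. Divergent orthogonal series have long been used to defeat pointwise ergodic theorems for general operators on $L^2$ [15], and the scale $\ln\ln k$ appears in Gaposhkin's work on stationary processes [16]. The new steps are to realize Menshov's series by two conditional expectations, to hide it from every estimator, and to bound the Lebesgue functions of a two-agent additive model.

## II. Description of the Problem

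There are $D$ agents. Agent $j$ observes a Euclidean feature vector $X_j$ with law $\mu_j$, and $X=(X_1,\dots,X_D)$. The outcome $Y$ satisfies $\mathbb E Y^2<\infty$. Norms and inner products are those of $L^2$.

We say that the features have a *joint density* if the law of $X$ is absolutely continuous with respect to $\mu_1\otimes\cdots\otimes\mu_D$. This includes all discrete laws and all laws with a Lebesgue density. No bound on the density is assumed.

Let $\mathcal H$ be the closure of the set of sums $g_1(X_1)+\cdots+g_D(X_D)$ with square-integrable terms. The *best additive approximation* $\phi_*$ is the orthogonal projection of $Y$ onto $\mathcal H$.

A *learning method* is a sequence of measurable, possibly randomized, predictions $\hat\phi_n(X)$. Each is computed from the test instance $X$ and the first $n$ terms of an independent i.i.d. training sequence. The method is *consistent* for a law if $\hat\phi_n(X)\to\phi_*$ in probability. We impose no restriction on communication, memory or computation, and $\hat\phi_n$ need not be additive. "Almost surely" refers jointly to the test instance, the training data and any randomization.

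## III. Iterative Conditional Expectation Algorithm

### A. Basic Idea

Write $E_j=\mathbb E[\,\cdot\mid X_j]$. All estimators start at zero. In its turn, agent $j$ applies $E_j$ to the current residual and adds the result to its own estimator. One round therefore multiplies the residual by
$$T=(\mathrm{Id}-E_D)\cdots(\mathrm{Id}-E_1).$$
The prediction after $k$ rounds and its excess error are
$$\phi_k=Y-T^kY,\qquad e_k=\|\phi_k-\phi_*\|^2 .$$
Since $T$ fixes $Y-\phi_*$, we have $\phi_*-\phi_k=T^k\phi_*$. Halperin's theorem states that the powers of a product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Hence $e_k\downarrow0$.

### B. Basic Inequalities

All lemmas are proved in the appendix.

**Lemma 1.** *Let $f\in L^2$ and $f_k=T^kf$.*

*(a) For $k\le l$, $\ \|f_k-f_l\|^2\le 12D\,(\|f_k\|^2-\|f_l\|^2)$.*

*(b) $\sum_{k\ge0}(k+1)\|f_k-f_{k+1}\|^2\le 2D^2\|f\|^2$.*

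*(c) If $\|f\|\le1$ and $f=\sum_jg_j(X_j)$ with $\sum_j\|g_j\|\le G$, then $\|f_k\|^{4D+4}\le D^2G^2/k$.*

*(d) After $k$ rounds with outcome $f$, each agent's estimator has norm at most $\sqrt k\,\|f\|$. Their sum $h=f-f_k$ satisfies $\|h\|^2\le2\langle f,h\rangle$.*

These inequalities are of known types. Part (a) is Sakai's [17], part (b) is a square function estimate as in [9], [11], and part (c) follows an argument of DeVore and Temlyakov [18].

**Lemma 2.** *Suppose $D=2$, $|Y|\le1$, and $X_1$ and $X_2$ take $d$ values in total. Then $\phi_*=g_1(X_1)+g_2(X_2)$ with $|g_1|,|g_2|\le d$ and $|g_1(x_1)+g_2(x_2)|\le d$ for all $x_1,x_2$.*

## IV. Theoretical Analysis of ICEA

### A. Any number of agents

**Theorem 1.** *For any $D$ and any law with $\mathbb EY^2<\infty$, almost surely $\phi_k=o(\ln\ln k)$. If*
$$\sum_{k\ge3}e_k\,\frac{\ln\ln k}{k\ln k}<\infty, \tag{1}$$
*then $\phi_k\to\phi_*$ almost surely.*

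*Proof.* Let $r_k=T^k\phi_*$. By the Cauchy–Schwarz inequality,
$$\max_{2^i\le k\le2^{i+1}}|r_k-r_{2^i}|^2\le\sum_{2^i\le k<2^{i+1}}k\,|r_k-r_{k+1}|^2 .$$
By Lemma 1(b), the right side tends to zero almost surely. It is therefore enough to study the rounds $2^i$.

Put $k_m=2^{2^{2^m}}$, and let $M_m$ be the maximum of $|r_{2^i}-r_{k_m}|$ over $k_m\le2^i\le k_{m+1}$. Every initial segment of this range of $i$ is a union of at most $1+2^{m+1}$ dyadic intervals of different lengths. By Lemma 1(a), the squared norms of the increments over all intervals of one length sum to at most $12D(e_{k_m}-e_{k_{m+1}})$. Cauchy–Schwarz gives
$$\mathbb EM_m^2\le 108D\cdot4^m\,(e_{k_m}-e_{k_{m+1}}). \tag{2}$$
Thus $\sum_m4^{-m}M_m^2<\infty$ almost surely, and so $M_0+\dots+M_m=o(2^m)$. Since $\ln\ln k\asymp2^m$ for $k_m\le k\le k_{m+1}$, the first claim follows.

The weights in (1) sum to order $4^m$ over $k_m<k\le k_{m+1}$. For any nonincreasing sequence $e_k$, condition (1) is therefore equivalent to
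$$\sum_m4^me_{k_m}<\infty. \tag{3}$$
Under (3), $r_{k_m}\to0$ almost surely, and by (2) so does $M_m$. ∎

### B. Two agents with a joint density

For each of two agents, fix a refining sequence of finite partitions that generates the Borel sets. Let $d_m$ be the total number of cells at level $m$, and assume that it increases strictly. Let $\mathcal H_m$ be the space of additive functions whose components are constant on these cells, and let $\psi_m$ be the projection of $Y$ onto $\mathcal H_m$. The union of the $\mathcal H_m$ is dense in $\mathcal H$, so $\psi_m\to\phi_*$ in norm.

**Theorem 2.** *Let $D=2$, let the features have a joint density, and let $\mathbb EY^2<\infty$.*

*(a) $\phi_k\to\phi_*$ almost surely.*

*(b) $\psi_m\to\phi_*$ almost surely.*

*(c) Suppose $|Y|\le1$. Let $\hat\phi_n$ be any empirical least squares fit by additive functions of level $m(n)$, where $m(n)\to\infty$ and $d_{m(n)}\le n^{1/25}$ for large $n$. Then $\hat\phi_n(X)\to\phi_*$ almost surely.*

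On the observed pairs of cells, the fit in (c) is the limit of ICEA run on the sample with histogram agents.

*Proof.* Let $p(x,y)$ be the density with respect to $\mu_1\otimes\mu_2$, and let $\bar p=\min(p,1)$. The operator $Q=E_2E_1$ on $L^2(\mu_2)$ has the symmetric Markov kernel
$$q(y,y')=\int p(x,y)\,p(x,y')\,d\mu_1(x).$$
For almost every $y$, the function $\bar p(\cdot,y)$ is a nonzero element of the separable space $L^2(\mu_1)$. Cover the nonzero elements by countably many balls, each with some center $v\neq0$ and radius $\|v\|/4$. Two elements of one ball have inner product at least $\|v\|^2/4$. So, up to a null set, agent 2's feature space is covered by countably many sets $B$ of positive measure for which
$$q\ge c>0\quad\text{on }B\times B, \tag{4}$$
with $c$ depending on $B$. The same holds for agent 1.

For (a) and (b), it suffices to cover each feature space by countably many sets on which the corresponding component converges almost everywhere after constants are subtracted. Indeed, on a product of two such sets, the prediction is an almost surely convergent sequence plus a sequence of constants. If the product has positive probability, convergence in norm forces the constants to converge and identifies the limit.

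*Part (a).* We use the splitting of a Markov kernel [19]. Agent 2's successive updates are $f,Qf,Q^2f,\dots$ for some $f\in L^2(\mu_2)$. They tend to zero in norm, because each lowers the squared error by its squared norm.

Fix $B$ as in (4), put $\theta=c\mu_2(B)$, and let $R$ have the nonnegative symmetric kernel $q-c1_{B\times B}$. Then $R1=1-\theta1_B$, so
$$\theta\sum_{i<k}R^i1_B=1-R^k1\le1 .$$
By symmetry, $\theta\int_B\sum_iR^i|g|\,d\mu_2\le\int|g|\,d\mu_2$ for every integrable $g$. In particular, $\sum_iR^i|f|$ and $\sum_iR^i1$ are finite almost everywhere on $B$.

Let $a_l$ be the mean of $Q^lf$ on $B$, so that $a_l\to0$. Induction gives $Q^if=R^if+\theta\sum_{l<i}a_lR^{i-1-l}1_B$. Therefore
$$\sum_{i\le k}Q^if-\sum_{l<k}a_l=\sum_{i\le k}R^if-\sum_{l<k}a_lR^{k-l}1 .$$
Almost everywhere on $B$, the first sum on the right converges and the second tends to zero. From the second round on, agent 1's updates have the same form with $E_1E_2$ in place of $Q$. This proves (a).

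*Part (b).* For a pair $u=(u_1,u_2)$, write $\nabla u=u_1(X_1)-u_2(X_2)$. Fix $B$ as in (4), and let $\beta$ be the mean of $u_2$ on $B$. The triangle inequality gives $\iint q(y,y')|u_2(y)-u_2(y')|\,d\mu_2\,d\mu_2\le2\,\mathbb E|\nabla u|$. Hence
$$\int_B|u_2-\beta|\,d\mu_2\le C\|\nabla u\|. \tag{5}$$
Constants denoted by $C$ may change from line to line but do not depend on $m$ or $u$.

Let $\pi(x)=\int_B\bar p(x,y)\,d\mu_2(y)$, and let $\pi_m(x)$ be its average over the level-$m$ cell of $x$. Null cells are discarded. For rational $a>0$, put
$$A=\{x:\ \inf_m\pi_m(x)\ge a\}.$$
Almost every $x$ has $\pi(x)>0$ for some $B$. By martingale convergence, the sets $A$ therefore cover agent 1's feature space up to a null set. Fix one of positive measure.

If $u$ has level $m$ and $\nabla u=0$, then $u_2=\beta$ almost everywhere on $B$, and hence $u_1=\beta$ on $A$. So for $x\in A$ there is $\kappa_{m,x}\in\mathcal H_m$ such that
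$$\langle\kappa_{m,x},\nabla u\rangle=u_1(x)-\operatorname{mean}_Au_1\quad\text{for all $u$ of level $m$}.$$
Put $K_m(x,x')=\langle\kappa_{m,x},\kappa_{m,x'}\rangle$. Since the spaces are nested,
$$\langle\kappa_{m,x},\kappa_{m',x'}\rangle=K_{\min(m,m')}(x,x'). \tag{6}$$
The main step is the bound
$$\sup_m\,\sup_{x\in A}\int_A|K_m(x,x')|\,d\mu_1(x')\le C. \tag{7}$$

To prove it, take $|\chi|\le1$ and choose $u$ of level $m$ with $\nabla u=\int_A\chi(x')\kappa_{m,x'}\,d\mu_1(x')$. With $\chi_0=\chi-\operatorname{mean}_A\chi$, we have
$$\langle\nabla u,\nabla v\rangle=\int_A\chi_0v_1\,d\mu_1\quad\text{for all $v$ of level $m$}. \tag{8}$$
Let $M$ and $M'$ be the largest and smallest values of $u_1$ on $A$. Let $\Gamma$ be a cell that meets $A$ and on which $u_1=M$.

First take $v=((u_1-M)^+,(u_2-M)^+)$. The right side of (8) vanishes, and $\nabla u\,\nabla v\ge(\nabla v)^2$ pointwise. So $\nabla v=0$, which gives $u_2(X_2)\le M$ almost surely on $\{X_1\in\Gamma\}$.

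Next take $v=(1_\Gamma,0)$. This gives $\mathbb E[M-u_2(X_2)\mid X_1\in\Gamma]\le2$. The integrand is nonnegative, so we may replace $p(x,y)$ by $\bar p(x,y)1_B(y)$. By (5),
$$a(M-\beta)\le2+C\|\nabla u\|.$$
The same argument for $-u$ then yields $M-M'\le C(1+\|\nabla u\|)$. On the other hand, (8) with $v=u$ gives $\|\nabla u\|^2\le2(M-M')$. Thus $M-M'\le C$. Since
$$\int_A\chi(x')K_m(x,x')\,d\mu_1(x')=u_1(x)-\operatorname{mean}_Au_1,$$
this proves (7).

Now let $m(x)$ be a bounded measurable choice of level, and let $\sigma(x)$ be a measurable sign. By (6), (7) and symmetry,
$$\Big\|\int_A\sigma(x)\kappa_{m(x),x}\,d\mu_1\Big\|^2\le2\int_A\!\int_A|K_{m(x)}(x,x')|\,d\mu_1(x')\,d\mu_1(x)\le C .$$
Consequently, for every $f\in L^2$,
$$\int_A\sup_m|\langle f,\kappa_{m,x}\rangle|\,d\mu_1(x)\le C\|f\|. \tag{9}$$
The sequence $\langle f,\kappa_{m,x}\rangle$ is eventually constant when $f$ lies in the dense set $\bigcup_m\mathcal H_m+\mathcal H^\perp$. By (9), it converges almost everywhere on $A$ for every $f$. For $f=Y$, it is agent 1's component of $\psi_m$ minus a constant. Exchanging the agents completes (b).

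*Part (c).* Write $m=m(n)$ and $d=d_m$. Consider the empirical means of $1_F$ and $Y1_F$ for the at most $d^2$ product cells $F$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all are within $n^{-1/3}$ of their expectations for large $n$.

By Lemma 2, both $\psi_m$ and some empirical minimizer $h_n$ are bounded by $d$. For such functions, the empirical and true values of $\mathbb E[h^2-2Yh]$ differ by at most $2d^4n^{-1/3}$. Hence $\|h_n-\psi_m\|^2\le4d^4n^{-1/3}$, the norm being over the test instance.

Every cell of probability at least $d^{-4}$ is observed, so $\hat\phi_n=h_n$ there. On such a cell,
$$|\hat\phi_n-\psi_m|^2\le4d^8n^{-1/3}\to0 .$$
The other cells of level $m$ have total probability at most $d_m^{-2}$, which is summable. So $X$ lies in them for only finitely many $m$, and (b) finishes the proof. ∎

## V. Limitations of ICEA and of Other Algorithms

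### A. A finite building block

Let one agent see an integer vector $S$ and another see $S+\xi$. Each $\xi_i$ is additive, being the difference of two observed coordinates. If $S_i$ is spread over a long interval, these coordinates are highly correlated, and $\xi_i$ is learned slowly, as in the Gaussian example of [1]. Intervals of very different lengths make ICEA learn $\xi_1,\xi_2,\dots$ one at a time. Its predictions then follow the partial sums of an orthogonal series.

**Lemma 3.** *For every sufficiently large $N$ there are independent finite-valued random elements $\omega$ and $S\in\mathbb Z^N$, functions $\xi(\omega)\in\mathbb Z^N$ and $V(\omega)\in[-1,1]$ with $\mathbb EV=0$, and integers $\tau_1<\dots<\tau_N\le2^{N^2}$, with the following properties.*

*The vectors $S$ and $S+\xi$ take at most $2^{N^3}$ values in total. Consider two systems:*

*(i) two agents see $S$ and $S+\xi$, and the outcome is $V$;*

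*(ii) three agents see $(I,IS)$, $(I,I(S+\xi))$ and $\omega$, and the outcome is $IV$, where $I$ is an independent Bernoulli variable with mean $p\in(0,1/2]$.*

*Let $(a_t)_{t=1}^N$ be either the predictions of ICEA after $\tau_t$ rounds, or the best additive approximations when only the first $t$ coordinates of $S$ and $S+\xi$ are visible. Put $\ell_N=\frac1{30}\ln(N/2)$. Then*
$$\mathbb P\big(\max_t|a_t|\ge\ell_N-1\big)\ge\tfrac1{40}\quad\text{in (i)},$$
$$\mathbb P\big(\max_t|a_t|\ge p\,\ell_N-1\ \big|\ I=0\big)\ge\tfrac1{40}\quad\text{in (ii)}.$$

Blocks are combined by a standard consequence of symmetrization.

**Lemma 4.** *Let $A^{(1)},A^{(2)},\dots$ be independent, almost surely bounded random sequences with $\sup_{m,k}\mathbb E|A^{(m)}_k|<\infty$. Suppose $A_k=\sum_mA_k^{(m)}$ converges in probability for each $k$. If $\sum_m\mathbb P(\sup_k|A_k^{(m)}|>\lambda)=\infty$ for every $\lambda$, then $\sup_k|A_k|=\infty$ almost surely.*

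### B. Divergence of ICEA

**Theorem 3.** *In each of the following, every $X_j$ is a standard normal scalar and $Y=\operatorname{sign}(X_1X_2)$.*

*(a) Let $1\le w_k=o(\ln\ln k)$. For $D=2$ there is a joint law under which $\limsup_k|\phi_k|/w_k=\infty$ almost surely.*

*(b) Let $\varepsilon_k\downarrow0$ and $\varepsilon_k\ge1/\ln k$ for $k\ge3$, and suppose that the series (1) diverges with $\varepsilon_k$ in place of $e_k$. For $D=2$ there is a joint law under which $e_k=O(\varepsilon_k)$ and $\limsup_k|\phi_k|=\infty$ almost surely.*

*(c) For every $D\ge3$ there is a joint law with a Lebesgue density under which $\limsup_k|\phi_k|=\infty$ almost surely.*

*Proof.* We first construct systems with general features and an outcome $Y'\in[-1,1]$. Take independent blocks $(\omega_m,S_m,\xi_m,V_m)$ from Lemma 3, of sizes $N_m$.

*Two agents.* Let $I_m$ be Bernoulli variables with means $q_m$, independent of each other and of the blocks. Both agents see all the $I_m$. Agent 1 also sees all the $S_m$, and agent 2 sees all the $S_m+\xi_m$. For positive $c_m$ with $\sum c_m\le1$, put
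$$Y'=\sum_mc_mI_mV_m .$$
By independence, each $E_j$ acts on a function of block $m$ as it does within that block. By linearity,
$$\phi_k=\sum_mc_mI_m\phi_k^{(m)}, \tag{10}$$
where $\phi_k^{(m)}$ is the prediction in system (i). Each sequence $\phi^{(m)}$ is bounded in $L^2$ on a finite probability space, hence almost surely bounded.

For (a), take $q_m=1$ and $c_m=2^{-m}$. Since $\max_{k\le2^{N^2}}w_k=o(\ln N)$, we can choose $N_m$ so that
$$c_m(\ell_{N_m}-1)\ge m\max_{k\le2^{N_m^2}}w_k .$$
Now apply Lemmas 3 and 4 to (10) divided by $w_k$.

For (b), take $N_m=2^{2^{m-2}}$, so that $k_m=2^{N_m^4}$, and use only sufficiently large $m$. By the equivalence of (1) and (3), $\sum4^m\varepsilon_{k_m}=\infty$. Since $\varepsilon_k\to0$, the numbers
$$u_m=\min\{1,\ 4^m(\varepsilon_{k_m}-\varepsilon_{k_{m+1}})\}$$
also have infinite sum. Choose $\lambda_m\in[1,m]$ tending to infinity with $\sum u_m/\lambda_m^2=\infty$. Set $q_m=u_m/\lambda_m^2$ and $c_m=\lambda_m2^{-m}$. Then $\sum q_m=\infty$ and $c_m(\ell_{N_m}-1)\to\infty$, so Lemmas 3 and 4 give divergence.

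It remains to bound $e_k$. By Lemmas 2 and 1(c), the excess error of block $m$ has sixth power at most $16\cdot2^{2N_m^3}/k$. It is therefore at most $k^{-1/7}$ for $k\ge k_m$, and it is always at most $1$. The errors of different blocks are independent and centered. For $k_{m-1}\le k<k_m$, we get
$$e_k\le k^{-1/7}+\sum_{l\ge m}c_l^2q_l\le k^{-1/7}+\varepsilon_{k_m}=O(\varepsilon_k).$$

*Three agents.* Let $J$ be independent of the blocks, with $\mathbb P(J=m)=2^{-m}$. Agent 1 sees $(J,S_J)$, agent 2 sees $(J,S_J+\xi_J)$, and agent 3 sees all the $\omega_m$. With $I_m=1_{\{J=m\}}$, put
$$Y'=\sum_mI_mV_m .$$
On functions of $(I_m,\omega_m,I_mS_m)$, the three conditional expectations are those of system (ii) with $p=2^{-m}$. So $\phi_k$ is again the sum of the predictions of the blocks.

Given $J=j$, these summands are independent, and those with $m\ne j$ have their laws given $I_m=0$. Choose $N_m$ with $2^{-m}\ell_{N_m}\to\infty$. Lemmas 3 and 4, applied given each value of $J$, show that $\phi_k$ is almost surely unbounded. Agents 1 and 2 have countable-valued features, so there is a joint density. For $D>3$, add agents with independent features, which never change the residual.

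*The rule and the marginals.* Draw $Y\in\{-1,1\}$ with conditional mean $Y'$ given all the variables above, and let $U$ be an independent fair sign. Show $U$ to agent 1 and $UY$ to agent 2.

Each of these two signs, taken alone, is independent of the collection consisting of $Y$ and the earlier variables. Conditional expectations of functions of this collection are therefore unchanged. Also $E_j(Y-Y')=0$ for every $j$. Thus the predictions, and their limit in norm, are the same as before.

Finally, append independent uniform noise to each agent's original features. By the isomorphism theorem for nonatomic standard probability spaces, the result can be coded one-to-one, up to null sets, by a variable with any prescribed continuous law. Use half-normal codes $G_1,G_2$ for agents 1 and 2, and normal codes for the others. Then $X_1=UG_1$ and $X_2=UYG_2$ are standard normal, and $Y=\operatorname{sign}(X_1X_2)$. In (c), the joint law remains absolutely continuous with respect to the product of its marginals, so it has a Lebesgue density. ∎

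For example, $e_k=O((\ln\ln k)^{-\gamma})$ guarantees almost sure convergence exactly when $\gamma>2$.

### C. Divergence of every consistent method

The authors of [1] suggest improving ICEA by greedy selection of agents, complexity penalties and stopping rules. No such change can secure almost sure convergence on the classes above.

**Theorem 4.** *Let $Y=\operatorname{sign}(X_1X_2)$. Let $\mathcal P$ be either the class of all laws on $\mathbb R^2$, or the class of all laws with a Lebesgue density on $\mathbb R^D$ for a fixed $D\ge3$, with one feature per agent. If a learning method is consistent for every law in $\mathcal P$, then for some law in $\mathcal P$,*
$$\limsup_n|\hat\phi_n(X)|=\infty\quad\text{almost surely}.$$
*In particular, no method converges almost surely to $\phi_*$ for every law in $\mathcal P$.*

*Proof.* We encode the coordinates of the blocks so that a growing sample discovers them one at a time. Hiding structure in a large random table is a device from proofs of slow convergence [20].

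Use the two-agent system with $q_m=1$ and $c_m=2^{-m}$, or the three-agent system, together with the signs $U$ and $UY$. Choose $N_m$ with $2^{-m}\ell_{N_m}\to\infty$. In the two-agent case, set $J=1$. In the other case, realize the $\omega_m$ as functions of a uniform variable $X_3$, and let any further features be independent uniforms.

List the coordinates of all blocks, block after block, as $s=1,2,\dots$. For $j=1,2$, let $Z_{j,s}$ be agent $j$'s value of coordinate $s$, written as a bit string whose length depends only on $s$. In the three-agent case, coordinates outside block $J$ are replaced by independent fair bits.

Let $\Phi_s$ be the best additive approximation when agents 1 and 2 see only $J$, their signs, and their first $s$ strings. As in (10), $\Phi_s$ is a sum over blocks. As $s$ grows, the term of each block runs through all its truncations in Lemma 3. Lemma 4, applied given $J$, yields
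$$\sup_s|\Phi_s|=\infty\quad\text{almost surely}. \tag{11}$$

For each $j$ and $s$, let $t_{j,s}$ be a table that assigns a string of the length of $Z_{j,s}$ to every address of $b_s\ge1$ bits. The lengths $b_s$ are chosen below. Each instance draws independent uniform addresses $A_{j,s}$. Let $W_j\in[0,1]$ have as its binary digits the concatenation, over $s$, of
$$\big(A_{j,s},\ Z_{j,s}\oplus t_{j,s}(A_{j,s})\big),$$
where $\oplus$ is bitwise addition modulo 2. Put $X_1=U(J+W_1)$ and $X_2=UY(J+W_2)$.

For fixed tables $t$, call the resulting law $P_{\infty,t}$. Let $P_{s,t}$ be the law obtained by replacing all digits after the $s$th pair by independent fair bits. It depends only on the lengths and tables up to index $s$.

All these laws belong to $\mathcal P$. In the three-agent case this is because, given $J$, all but finitely many digits of $W_1,W_2$ are fair and independent of the remaining digits, the signs and the other features. Under $P_{s,t}$, the feature $X_j$ for $j=1,2$ is equivalent to $J$, the sign, the first $s$ strings and independent noise. So the best additive approximation under $P_{s,t}$ is $\Phi_s$.

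Set $n_0=0$ and proceed recursively. Choose $b_s$ with $2^{b_s}\ge2^s(n_{s-1}+1)^2$. There are then finitely many laws $P_{s,t}$. By consistency, we can choose $n_s>n_{s-1}$ such that, under each of them,
$$\mathbb P\big(|\hat\phi_{n_s}(X)-\Phi_s|>1\big)\le2^{-s}. \tag{12}$$

Now fill all tables with independent fair bits, and sample from $P_{\infty,t}$. Consider the test instance and the first $n_s$ training instances. The probability that two of them share an address in some table of index greater than $s$ is at most
$$\sum_{r>s}(n_s+1)^22^{-b_r}\le2^{-s}.$$
Given distinct addresses, the masked strings of index greater than $s$ are fair and independent. They are also independent of the unencoded instances and the earlier tables. So the joint law of these $n_s+1$ instances and $\Phi_s$ is within $2^{-s}$, in total variation, of its law under the mixture of the $P_{s,t}$.

By (12), the event $|\hat\phi_{n_s}(X)-\Phi_s|>1$ has probability at most $2^{1-s}$. The Borel–Cantelli lemma and (11) show that $\hat\phi_{n_s}(X)$ is almost surely unbounded. By Fubini's theorem, this holds for some fixed choice of tables. ∎

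## VI. Conclusions

For two agents with a joint density, ICEA converges at almost every instance without any closedness or compactness assumption. For bounded outcomes, the same can be achieved from samples. If the density is dropped or a third agent is added, neither ICEA nor any method based on samples has this guarantee. The worst pointwise growth of ICEA is $o(\ln\ln k)$, and (1) is the sharp test among bounds on the excess error that are at least $1/\ln k$.

The counterexamples use strongly dependent features, and their densities are not claimed to be smooth or bounded. Theorem 4 concerns the best additive approximation of a rule that need not be additive; for an additive rule, a centralized estimator from [13] applies. The growth rate under non-cyclic orders of the agents is not determined here.

## VII. Appendix

### Proof of Lemma 1

For $u\in L^2$, put $u_{(0)}=u$ and $u_{(j)}=(\mathrm{Id}-E_j)u_{(j-1)}$. Define
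$$\delta(u)^2=\sum_j\|u_{(j-1)}-u_{(j)}\|^2=\|u\|^2-\|Tu\|^2 .$$
Since $E_jv_{(j)}=0$, we have $\|E_jv\|\le\|v-v_{(j)}\|\le\sqrt D\,\delta(v)$. The vector $u_{(j-1)}-u_{(j)}$ is a function of $X_j$, so
$$|\langle u-Tu,v\rangle|\le D\,\delta(u)\,\delta(v). \tag{13}$$
Write $\delta_k=\delta(f_k)$, and note that $\sum_k\delta_k^2\le\|f\|^2$.

(a) Assume $k<l$, put $\Delta=\|f_k\|^2-\|f_l\|^2$, and let $m$ minimize $\delta_i$ over $k\le i<l$. For $a\in\{k,l\}$, (13) gives
$$|\langle f_a-f_m,f_m\rangle|\le D\delta_m\sum_{k\le i<l}\delta_i\le D\Delta .$$
Hence
$$\|f_a-f_m\|^2=\|f_a\|^2-\|f_m\|^2-2\langle f_a-f_m,f_m\rangle\le3D\Delta,$$
and the triangle inequality proves the claim.

(b) Let $v_k=f_k-f_{k+1}$ and $\Sigma=\sum_{k\le n}(k+1)\|v_k\|^2$. By (13), $\|v_k\|^2\le D\delta_k\delta(v_k)$. Since $Tv_k=v_{k+1}$, summation by parts gives $\sum_{k\le n}(k+1)^2\delta(v_k)^2\le2\Sigma$. By Cauchy–Schwarz, $\Sigma\le D\|f\|\sqrt{2\Sigma}$.

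(c) Let $x_m=\|f_m\|^2$ and $b_m=G+\sum_{i<m}\delta_i$. Writing $f_m=f-\sum_{i<m}(f_i-f_{i+1})$ and taking the inner product with $f_m$ gives $x_m\le D\delta_mb_m$. Therefore
$$x_{m+1}=x_m-\delta_m^2\le x_m\exp\!\big(-\delta_m/(Db_m)\big),\qquad b_{m+1}\le b_m\exp(\delta_m/b_m).$$
Thus $x_m^Db_m\le G$, and $\delta_m\ge x_k^{D+1}/(DG)$ for $m<k$. Now use $\sum\delta_m^2\le1$.

(d) Each estimator has norm at most $\sum_{i<k}\delta_i\le\sqrt k\|f\|$. The second claim is the expansion of $\|f-h\|^2\le\|f\|^2$. ∎

### Proof of Lemma 2

Write a minimizer as $u_1(X_1)-u_2(X_2)$, and sort the $d$ values of $u_1$ and $u_2$ together. If two consecutive values differ by more than $1$, lower all values above the gap by the same amount until the gap equals $1$. Every affected difference moves toward $[-1,1]$ without entering its interior, so the loss does not increase. After repeating this and subtracting a common constant, all values lie in $[0,d]$. ∎

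### Proof of Lemma 3

*Step 1: an integer-valued Menshov system.* Let $H$ be the $N\times N$ matrix with $H_{li}=1/(l-i)$ for $l\ne i$ and zero diagonal. Hilbert's inequality states that $\|H\|\le\pi$, so $F=(10\,\mathrm{Id}-H^{\top}H)^{1/2}$ exists. Write $H_l,F_l$ for rows and $\mathbf e_l$ for unit vectors.

Independently and uniformly, choose $l\in\{1,\dots,N\}$, a sign $\sigma$, and one of five types. According to the type, let $\zeta$ be
$$\sigma NH_l,\qquad \sigma NF_l,\qquad \sigma N\mathbf e_l,\qquad \sigma\mathbf e_l,\qquad 0 .$$
Let $V=\sigma$ for the third type and $V=0$ otherwise. Obtain $\xi$ by rounding the coordinates of $\zeta$ up or down to integers, independently and without bias. Let $\omega$ record the type, $l$, $\sigma$ and $\xi$.

We have $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=\frac15(11N+1/N)\,\mathrm{Id}$. Rounding changes only the diagonal, by at most $1/4$. So the $\xi_i$ are centered and orthogonal, with $2N\le\mathbb E\xi_i^2\le3N$ and $\mathbb EV\xi_i=1/5$. The projection of $V$ onto the span of $1,\xi_1,\dots,\xi_t$ is therefore
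$$V_t=\sum_{i\le t}\gamma_i\xi_i,\qquad \frac1{15N}\le\gamma_i\le\frac1N .$$
Consider the event that the type is the first, $\sigma=1$ and $l>N/2$. It has probability at least $1/20$. On it, $V=0$, and $\xi_i\ge\lfloor N/(l-i)\rfloor\ge N/(2(l-i))$ for $i<l$. Hence
$$V_{l-1}\ge\tfrac1{30}\ln l\ge\ell_N . \tag{14}$$
With $b=10N$, we also have $|\xi_i|\le b$, and $\xi$ takes each of the values $0,\mathbf e_1,\dots,\mathbf e_N$ with probability at least $1/b$.

*Step 2: averaging an additive function.* Put $L_i=b^{60i}$ and $\tau_t=b^{120t+40}$. Let $S$ be uniform on $\Lambda=\prod_i\{1,\dots,L_i\}$. The size bounds in the lemma hold for large $N$.

Let $h=g_1(S)+g_2(S+\xi)$. For $s\in\Lambda$, put
$$\partial_i(s)=g_2(s+\mathbf e_i)-g_2(s),\qquad\beta_i=\mathbb E\,\partial_i(S).$$
The number $\partial_i(s)$ is the difference of the values of $h$ at $\xi=\mathbf e_i$ and $\xi=0$. So $\|\partial_i(S)\|\le2\sqrt b\,\|h\|$. Similarly $\|g_2(S)\|\le\sqrt b\,\|g_2\|$, where $\|g_2\|$ denotes the norm of $g_2(S+\xi)$.

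Let $\Lambda'$ consist of the points with $b<s_i\le L_i-b$ for all $i$, and let $\eta=\mathbb P(S\notin\Lambda')\le b^{-58}$. For $s\in\Lambda'$, telescope $g_2(s+\xi)-g_2(s)$ along a coordinate path, which stays in $\Lambda$. For each $i$ there are $|\xi_i|$ terms $\operatorname{sign}(\xi_i)\,\partial_i(s+v)$, with shifts $v$ depending only on $\xi$. By Cauchy–Schwarz,
$$\big|\mathbb E[1_{\Lambda'}(S)\,\partial_i(S+v)]-\beta_i\big|\le2\sqrt{\eta b}\,\|h\| .$$
The event $S\notin\Lambda'$ contributes at most $\sqrt\eta\,\|h\|$ in norm to $\mathbb E[h\mid\omega]$. Thus, for a constant $\beta_0$,
$$\Big\|\mathbb E[h\mid\omega]-\beta_0-\sum_i\beta_i\xi_i\Big\|\le\sqrt\eta\,(1+2Nb^{3/2})\|h\|\le b^{-26}\|h\|. \tag{15}$$

To bound $\beta_i$, let $r=b^{-20}L_i$ and consider
$$\tfrac1r\,\mathbb E\big[1_{\{S_i\le L_i-r\}}\big(g_2(S+r\mathbf e_i)-g_2(S)\big)\big].$$
Its absolute value is at most $2\sqrt b\,\|g_2\|/r$. By the same telescoping, it is within $b^{-10}\|\partial_i(S)\|$ of $\beta_i$. For $i>t$ we have $r\ge b^{20}\sqrt{\tau_t}$, so
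$$|\beta_i|\le2\sqrt b\,\big(b^{-10}\|h\|+b^{-20}\|g_2\|/\sqrt{\tau_t}\big).$$
Let $W=V-V_t$. It is orthogonal to $1,\xi_1,\dots,\xi_t$, and $\langle W,\xi_i\rangle=1/5$ for $i>t$. With (15), we obtain
$$|\langle W,h\rangle|\le b^{-8}\big(\|h\|+\|g_2\|/\sqrt{\tau_t}\big). \tag{16}$$
If $g_2$ depends only on the first $t$ coordinates, then $\beta_i=0$ for $i>t$, and the term with $\|g_2\|$ can be omitted.

*Step 3: the two systems.* Split the outcome into orthogonal parts $f'+f''$ as follows:
$$\text{(i)}\quad f'=V_t,\quad f''=W;\qquad\qquad\text{(ii)}\quad f'=IV_t+pW,\quad f''=(I-p)W .$$
Both parts have norm at most $1$.

Since $V_t=\sum_{i\le t}\gamma_i(S_i+\xi_i)-\sum_{i\le t}\gamma_iS_i$, the part $f'$ is additive and uses only the first $t$ coordinates. Its component norms sum to at most $bL_t$. Lemma 1(c), with $D\le3$, gives $\|T^{\tau_t}f'\|\le b^{-2}$.

Inequality (16), and the remark after it, hold with $f''$ in place of $W$ in both systems. To see this in (ii), let $h$ be additive, and let $h^\circ$ be its value at $I=1$ minus its value at $I=0$. Agent 3's component cancels, so $h^\circ$ has the form treated in Step 2, with second component $g_2(1,\cdot)$. The claim follows from
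$$\langle f'',h\rangle=p(1-p)\langle W,h^\circ\rangle,\qquad p(1-p)\|h^\circ\|\le\|h\|,\qquad p\|g_2(1,\cdot)\|\le\|g_2\|.$$

Apply this to $h=f''-T^{\tau_t}f''$, which has norm at most $2$. Lemma 1(d) gives $\|h\|^2\le6b^{-8}$. Likewise, the projection of $f''$ onto the additive functions of the truncated features has norm at most $b^{-8}$. For either meaning of $a_t$, we conclude that
$$\|a_t-f'\|\le2b^{-2}.$$
By Chebyshev's inequality, the probability that $|a_t-f'|>1$ for some $t$ is at most $4Nb^{-4}$. Given $I=0$, it is at most twice that. Both bounds are below $1/40$. On the event of (14), at $t=l-1$, we have $f'=V_t$ in (i), and $f'=-pV_t$ in (ii) when $I=0$. This proves the lemma. ∎

### Proof of Lemma 4

Write $|\cdot|_\infty$ for the supremum over $k$. Boundedness of $A$ is a tail event, so it has probability $0$ or $1$. Suppose it has probability $1$.

Subtract independent copies to obtain symmetric sequences $\Psi^{(m)}=A^{(m)}-\tilde A^{(m)}$ with sum $\Psi$. Choose $\lambda$ with $\mathbb P(|\Psi|_\infty>\lambda)<1/2$. Reversing the signs of all terms except the first one that exceeds $\lambda$ gives Lévy's inequality
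$$\mathbb P\big(\sup_m|\Psi^{(m)}|_\infty>\lambda\big)\le2\,\mathbb P(|\Psi|_\infty>\lambda)<1 .$$
By independence, $\sum_m\mathbb P(|\Psi^{(m)}|_\infty>\lambda)<\infty$.

Let $C=\sup_{m,k}\mathbb E|A_k^{(m)}|$. If $|A_k^{(m)}|>\lambda+2C$ for some $k$, then at the first such $k$ the independent copy satisfies $|\tilde A_k^{(m)}|\le2C$ with conditional probability at least $1/2$. Hence $\sum_m\mathbb P(|A^{(m)}|_\infty>\lambda+2C)<\infty$, contrary to the hypothesis. ∎
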